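# How Corruption Magnitude Limits Estimation in Corrupted Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence weighted subsampling* was proposed for linear regression in which a fraction $\pi$ of the covariate vectors carries additive sub-Gaussian noise of magnitude $\sigma_w$ and unknown law. Its stated guarantee has a bias term proportional to $\pi$ and free of $\sigma_w$.

We determine how the smallest possible error depends on these two quantities. With at least two covariates, small $\pi$, response noise $\sigma_\epsilon$ and a large sample of size $n$, the minimax error has order
$$
\frac{\sigma_\epsilon\,\pi}{\sqrt{\log n}}\;\min\left\{1,\ \frac{\sigma_w\,e^{-\Theta(1/\sigma_w^2)}}{\sqrt{\log(1/\pi)}}\right\}.
$$
Corruptions of any fixed frequency and magnitude therefore force a logarithmic rate. Their cost is exponentially small for small $\sigma_w$, then grows linearly, and saturates at $\sigma_w\approx\sqrt{\log(1/\pi)}$. The lower bound uses a discrete covariate built from about $1/\sigma_w^2$ lattice scales. Gaussian designs, the hard case of classical errors-in-variables theory, are strictly easier here.

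## 1 Introduction

Least squares is biased when covariates are measured with error. The usual corrections need the covariance of the errors or of the clean covariates [3, 12], which is often unavailable.

McWilliams, Krummenacher, Lučić and Buhmann [13] considered the case where only a fraction $\pi$ of the observations is corrupted. Their bound for least squares in dimension $p$ has the bias term $\pi\sigma_w^2\sqrt p\,\|\beta\|$. For influence weighted subsampling, which needs neither covariance, they state a bound with bias term $\pi\sqrt p\,\|\beta\|$. The gain is the removal of the magnitude $\sigma_w$. They give no lower bound, so it is natural to ask how much of the remaining term can be removed, and how the best possible error depends on $\sigma_w$.

**Outline and Contributions.** We describe the model and earlier work in §2. In §3 we explain why the answer is governed by complex zeros of characteristic functions, and in §4 we define a minimum distance estimator.

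The results are in §5. Theorem 1 is a lower bound for all estimators and every $\sigma_w>0$. Theorem 2 shows that, for small $\pi$ and $n\gg p$, it is sharp up to constant factors in the error and in $\sigma_w$. The same estimator attains the faster rate $\pi/\log n$ whenever the design is Gaussian. Complete proofs are in the supplement.

## 2 Statistical model

We observe $n$ independent copies of $(\mathbf z,y)\in\mathbb R^p\times\mathbb R$, where
$$
y=\mathbf x^\top\beta+\epsilon,\qquad \mathbf z=\mathbf x+u\,\mathbf w. \tag{1}
$$
Here $\mathbf x,\mathbf w,\epsilon,u$ are independent and $u$ is Bernoulli with mean $\pi$. This is the model of [13] without the rescaling of rows. Throughout, $\pi$ is the corruption probability and $\ell=\log(1/\pi)$.

**Definition 1 (Model class).** A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{v^\top\xi}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Fix $\sigma_x\ge2$, $\sigma_\epsilon\in(0,1]$ and $\sigma_w\in(0,\infty]$. The class $\mathcal M$ consists of the models (1) in which

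- $\|\beta\|\le1$, $\mathbb E\,\mathbf x\mathbf x^\top\succeq I$, and $\mathbf x$ is $\sigma_x$-sub-Gaussian;
- $\epsilon$ is $\sigma_\epsilon$-sub-Gaussian;
- $\mathbf w$ is $\sigma_w$-sub-Gaussian, or arbitrary if $\sigma_w=\infty$.

The minimax error is $\mathcal R=\inf_{\widehat\beta}\sup_{\mathcal M}\mathbb E\|\widehat\beta-\beta\|$.

Work on errors-in-variables models without side information has concentrated on identification. Reiersøl [16] showed that with one covariate the slope can be unidentified only if the covariate is Gaussian. Ben-Moshe [1] extended this to several covariates, and gave a root-$n$ estimator when no linear combination of them is Gaussian. He assumes that the errors are mutually independent or jointly Gaussian, which $u\mathbf w$ generally is not.

The closest rates concern other contamination models. Kotekal and Gao [10], following Cai and Jin [2], obtained the rate $\pi/\sqrt{\log(n\pi^2)}$ for a Gaussian location when a fraction of the observations is shifted arbitrarily. General known base distributions are treated in [6]. Diakonikolas et al. [5] found an analogous rate for regression with a clean Gaussian design and contaminated responses. These lower bounds do not transfer to (1), where responses are clean and the corruption must be sub-Gaussian and independent of the data. The upper bounds assume a known distributional shape, whereas all three laws in (1) are unknown.

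## 3 Characteristic functions as diagnostics

This section is an informal guide to the proofs. We write $\phi$ for characteristic functions.

### 3.1 Shifts

As in [16, 1], we start from the identity
$$
\phi_{\mathbf z,y}(s,t)=\phi_{\mathbf x}(s+t\beta)\,\phi_{u\mathbf w}(s)\,\phi_\epsilon(t).
$$
Suppose a second model, with coefficient $\beta+\delta v$ and $\|v\|=1$, gives nearly the same law. Let $f$ and $\tilde f$ be the characteristic functions of $v^\top\mathbf x$ in the two models. Setting $s=\zeta v-t\beta$ gives
$$
f(\zeta)A(\zeta)\approx\lambda\,\tilde f(\zeta+t\delta)\tilde A(\zeta),
$$
where $A$ and $\tilde A$ come from the corruptions and are within $2\pi$ of $1$ on the real line. So a shift by $t\delta$ changes $|f|$ only by a factor $1+O(\pi)$.

If $f$ decays like a Gaussian up to frequency $R$, this forces $t\delta R\lesssim\pi$. The data are informative up to $t\approx\sqrt{\log n}/\sigma_\epsilon$, so it remains to find $R$.

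### 3.2 Zeros

The function $f$ can lose its Gaussian decay only by having complex zeros $\zeta_j$ with $\sum|\zeta_j|^{-2}\gtrsim1$. This is the principle behind quantitative forms of Marcinkiewicz's theorem [8, 14].

The zeros of $f$ stay fixed as $t$ varies, while those of $\tilde f(\cdot+t\delta)$ move. They must therefore be zeros of $\tilde A$. That function has no zeros up to radius $\sqrt\ell/\sigma_w$, and $O(\sigma_w^2r^2)$ zeros up to radius $r$. Each doubling of the radius adds $O(\sigma_w^2)$ to the sum, which gives
$$
R\approx\max\{1,\ e^{\Theta(1/\sigma_w^2)}\sqrt\ell/\sigma_w\}.
$$
Our lower bound uses up this allowance by placing one lattice variable at each doubling.

## 4 Minimum distance estimation

To show that the lower bound is sharp we use a minimum distance estimator in the sense of [7]. A taper keeps the empirical characteristic function uniformly accurate under arbitrarily large corruptions.

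**Algorithm 1.** *Input:* the data and the class $\mathcal M$.

1. Set $\eta=(p/n)^{1/6}$ and $\chi(a)=e^{ia}(1-\eta|a|)_+$.
2. On the ball $\|(s,t)\|\le1/\eta$, define $F_n(s,t)=\frac1n\sum_{j}\chi(s^\top\mathbf z_j+ty_j)$. For each $P\in\mathcal M$ define $F_P(s,t)=\mathbb E_P\,\chi(s^\top\mathbf z+ty)$.
3. Choose $\tilde P\in\mathcal M$ that minimizes $\|F_P-F_n\|_\infty$ to within $\eta$.

*Output:* the coefficient $\widehat\beta_{\rm MD}$ of $\tilde P$.

The $F_P$ are continuous on a compact set, so step 3 can be done measurably using a countable dense subfamily. We make no claim of computational efficiency.

## 5 Estimation error

Define
$$
\Psi(\sigma)=\min\left\{1,\ \frac{\sigma e^{-1/\sigma^2}}{\sqrt{\log(1/\pi)}}\right\},\qquad\Psi(\infty)=1.
$$

**Theorem 1 (A lower bound for all estimators).** *There is an absolute constant $c>0$ such that, for all $p\ge2$, $0<\pi\le1/2$, $n\ge1/\pi$ and $\sigma_w\in(0,\infty]$,*
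$$
\mathcal R\ \ge\ c\,\frac{\sigma_\epsilon\,\pi}{\sqrt{\log n}}\,\Psi(c\,\sigma_w).
$$

**Theorem 2 (A matching upper bound).** *There are constants $\pi_0,C>0$, depending only on $\sigma_x$, with the following property. Let $0<\pi\le\pi_0$ and $n/p\ge(\pi\sigma_\epsilon)^{-C}$.*

*(a) If $\sigma_w\ge1$, or if $\log(n/p)\ge Ce^{1/\sigma_w^2}\ell^2$, then for every model in $\mathcal M$,*
$$
\mathbb E\|\widehat\beta_{\rm MD}-\beta\|\ \le\ C\,\frac{\sigma_\epsilon\,\pi}{\sqrt{\log(n/p)}}\,\Psi(16\,\sigma_w).
$$

*(b) For every $\sigma_w$ and every model in $\mathcal M$ with Gaussian $\mathbf x$,*
$$
\mathbb E\|\widehat\beta_{\rm MD}-\beta\|\ \le\ C\,\frac{\sigma_\epsilon\,\pi}{\log(n/p)}.
$$

**Remark 1 (Three regimes).** Under the conditions of Theorem 2(a), with $2\le p\le\sqrt n$, the theorems give the following.

| Magnitude | Order of $\mathcal R\sqrt{\log n}/(\sigma_\epsilon\pi)$ |
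|---|---|
| $\sigma_w\le1$ | $e^{-\Theta(1/\sigma_w^2)}/\sqrt\ell$ |
| $1\le\sigma_w\le\sqrt\ell$ | $\sigma_w/\sqrt\ell$ |
| $\sqrt\ell\le\sigma_w\le\infty$ | $1$ |

In particular, sub-Gaussian corruptions of magnitude $\sqrt\ell$ are already as harmful as arbitrary ones.

**Remark 2 (Room for improvement).** For fixed $p,\pi,\sigma_w,\sigma_\epsilon$ with $p\ge2$ and $\pi\le\pi_0$, the bias term of [13] can be reduced by a factor of order $\sqrt{\log n}$ and no more. This holds whatever the running time, and even if all rows are used. Reaching error $\varepsilon$ requires $\exp(\Omega(1/\varepsilon^2))$ observations. If the covariance of $u\mathbf w$ is known, $O(1/\varepsilon^2)$ observations suffice [3, 12].

**Comparison with classical errors-in-variables.** The obstruction in [16, 1] is the transfer of a Gaussian component between the covariates and the errors. By Theorem 2(b), no Gaussian design can give the rate of Theorem 1. Our example instead shears a Gaussian covariate by a small multiple of a discrete one, and uses rare corruptions to hide the sign of the shear.

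Making two laws agree at low frequencies is a standard device [2, 10]. The new difficulty is to do so through convolution with sub-Gaussian laws that put mass $1-\pi$ at the origin.

## 6 Conclusions

We have found how the optimal error in the corrupted linear model depends on the frequency and the magnitude of the corruptions. The magnitude does not affect the rate $1/\sqrt{\log n}$, but it changes the leading factor from exponentially small to constant.

We have not determined the constant in the exponent $\Theta(1/\sigma_w^2)$. The case $p=1$, the regime of $n$ comparable to $p$, and efficient attainment of the bound are also outside our results.

---

# Supplementary Information

We abbreviate $\sigma=\sigma_w$ and $K=\sigma_x$. The constants $c,C$ may change from line to line. They are absolute, except in the proof of Theorem 2, where they may depend on $K$.

## SI.1 Hiding a shear

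We work with finite signed measures on $\mathbb R\times\mathbb Z$, with coordinates $(x,k)$.

- Products of measures are convolutions, $\mathbf 1$ is the unit mass at the origin, and $\|\cdot\|$ is the total variation norm.
- A function of $x$ alone denotes the measure with that density on the axis $k=0$. A function of $k$ alone denotes a measure on the axis $x=0$.
- *Symmetric* means invariant under $(x,k)\mapsto(-x,-k)$.

Fix $0<\tau\le1$ and $T\ge2/\tau$. Let $\gamma$ be the $N(0,1/2)$ density. Let $V(x)\propto(\cos x-\cos2x)/x^2$ be the de la Vallée Poussin kernel, whose Fourier transform $\widehat V$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put
$$
H(x)=TV(Tx)\,e^{-x^2/2\tau^2},\qquad \nu(x)=\frac{c_\nu T}{9+T^2x^2}\,e^{-x^2/2\tau^2},
$$
where $c_\nu$ makes $\nu$ a probability density. Since $\tau T\ge2$, we have $c\le c_\nu\le C$.

**Lemma 3 (Kernels).**

1. *If $x$ is real with $|x|\le\tau^2T$, and $\zeta\in\mathbb C$ has $|\zeta|\le2/T$, then $|H(x-\zeta)|+|\nu(x-\zeta)|\le C\nu(x)$. If $\zeta$ is also real, then $\nu(x-\zeta)\ge c\nu(x)$.*
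2. *Both $\|\gamma H-\gamma\|$ and $\int_{|x|\ge\tau^2T/2}(|H|+\nu)$ are at most $CTe^{-c\tau^2T^2}$.*
3. *For real $t$, $\int\cosh(tx)\,\nu(x)\,dx\le e^{\tau^2t^2/2}$.*

*Proof.* (1) We have $|(x-\zeta)^2-x^2|\le8\tau^2$, so the modulus of the Gaussian factor changes by a factor of at most $e^4$. Since $|T\zeta|\le\frac23|Tx\pm3i|$, the ratio $|9+T^2(x-\zeta)^2|/(9+T^2x^2)$ lies in $[1/9,25/9]$. Finally, $|V(a+ib)|\le C/(9+a^2)$ for $|b|\le2$.

(2) The integral bound follows from $|H|+\nu\le CTe^{-x^2/2\tau^2}$. With $g$ standard normal, $\widehat H(s)=\mathbb E\,\widehat V((s+g/\tau)/T)$. Hence $0\le\widehat H\le1$, and $1-\widehat H(s)\le2e^{-\tau^2T^2/8}$ for $|s|\le T/2$. Fourier inversion gives $\sup|\gamma H-\gamma|\le Ce^{-c\tau^2T^2}$. Use this on $|x|\le T$, and use $|\gamma H-\gamma|\le CTe^{-x^2/3}$ elsewhere.

(3) The density $\nu$ is the $N(0,\tau^2)$ density times a decreasing function of $|x|$, while $\cosh(tx)$ increases in $|x|$. Apply Chebyshev's association inequality. ∎

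Let $\xi$ take the values $0,1,-1$ with probabilities $\frac23,\frac16,\frac16$. Its variance is $1/3$, and comparing power series gives $\mathbb Ee^{t\xi}\le e^{t^2/6}$. Let $\mu_\pm$ be the law of $(\pm a\xi,\xi)$, and set $\theta=5/4$.

**Lemma 4 (One scale).** *There are absolute constants $c_1\le1/2$ and $C_1\ge1$ with the following property. Let $m\ge1$ be an integer, and let*
$$
0<q\le c_1,\qquad 0<a\le\frac{c_1q}{mT},\qquad D=\lceil C_1(m+\log(1/q))\rceil.
$$
*Then there are symmetric probability measures $\mathcal N_\pm$, each an atom at the origin plus a density at most*
$$
Cq\,\nu(x)\,\theta^{-|k|/5}\,1\{|k|\le5D\}, \tag{2}
$$
*such that*
$$
\|\gamma\,(\mu_+^m\mathcal N_+-\mu_-^m\mathcal N_-)\|\le C4^mTe^{-c\tau^2T^2}. \tag{3}
$$

*Proof.* For any $Q$, the choice $\mathcal N_\pm=\mu_\mp^mQ$ would make the left side of (3) vanish. We construct a signed $Q$ for which a small modification of this choice is a probability measure.

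*An approximate inverse.* The norm $\|\Lambda\|_\theta=\int\theta^{|k|}\,d|\Lambda|$ is submultiplicative. Let $\mu_0$ be the law of $(0,\xi)$. Then $\|\mathbf 1-\mu_0\|_\theta=3/4$, so $\mu_0$ has a convolution inverse with $\|\mu_0^{-1}\|_\theta\le4$. Truncate the series for $\mu_0^{-m}$:
$$
I=\sum_{j=0}^D\binom{m+j-1}{j}(\mathbf 1-\mu_0)^j.
$$
This measure has total mass $1$ and $\|I\|\le3^m$. Writing $\frac34=\frac78\cdot\frac67$ shows that $\|I-\mu_0^{-m}\|_\theta\le8^m(6/7)^D$.

Put $\Lambda_\pm=\mu_\pm^mI-\mathbf 1$. It has total mass $0$ and norm at most $4^m$. It is supported where $|x|\le ma\le1/T$ and $|k|\le2D$. Moreover,
$$
\Lambda_\pm=\sum_{j=1}^m\binom mj(\mu_\pm-\mu_0)^j\mu_0^{-j}+\mu_\pm^m(I-\mu_0^{-m}). \tag{4}
$$

*A pointwise bound.* Let $F\in\{H,\nu\}$ and $|x|\le\tau^2T$. The measure $F(\mu_\pm-\mu_0)^j$ is a sum of $2^j$ terms. Each is $6^{-j}$ times a $j$th difference of $F$ with steps $\pm a$, placed on a level $|k|\le j$. By Lemma 3(1) and Cauchy's estimate with radius $1/T$, such a difference is at most $Cj!\,(aT)^j\nu(x)$ in modulus.

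The last term of (4) is supported in $|x|\le1/T$ and has weighted norm at most $10^m(6/7)^D$. Using $\binom mjj!\le m^j$ and $4\theta/3\le2$, we obtain
$$
\sum_k\theta^{|k|}\,|(F\Lambda_\pm)(x,k)|\le C\nu(x)\Big(\sum_{j\ge1}(2maT)^j+10^m(6/7)^D\Big)\le Cc_1q\,\nu(x), \tag{5}
$$
provided $C_1$ is large in terms of $c_1$. Here $C$ depends on neither constant.

*Positivity.* Let $\Gamma(k)=\theta^{-|k|}1\{|k|\le D\}$ and $U(k)=\theta^{-D}1\{|k|\le4D\}$. Both have mass at most $C$. For small $c_1$, the number $\alpha=1-q\|\Gamma\|-q\|U\|$ lies in $[0,1]$. Define
$$
Q=I(\alpha\mathbf 1+q\nu\Gamma)+q\nu U.
$$
Then $Q$ has total mass $1$, and
$$
\mu_\mp^mQ=\alpha\mathbf 1+\alpha\Lambda_\mp+q\nu\Gamma\Lambda_\mp+q(\nu\Gamma+\nu U\mu_\mp^m).
$$
Replace the term $\alpha\Lambda_\mp$ by $\alpha H\Lambda_\mp$. This preserves the total mass and gives $\alpha\mathbf 1+f_\pm$, where
$$
f_\pm=\big[\alpha H\Lambda_\mp+q\nu\Gamma\Lambda_\mp\big]+q\big[\nu\Gamma+\nu U\mu_\mp^m\big].
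$$

Consider the strip $|x|\le\tau^2T$. The first bracket vanishes for $|k|>3D$. By (5) and $\Gamma(k-k')\le\theta^{|k'|-|k|}$, its modulus is at most $Cc_1q\,\nu(x)\theta^{-|k|}$.

The second bracket is nonnegative, and it is at least $c\,\nu(x)\theta^{-|k|}$ for $|k|\le3D$. For $|k|\le D$ this comes from $\nu\Gamma$. For $D<|k|\le3D$ it comes from $(\nu U\mu_\mp^m)(x,k)\ge c\,\nu(x)\theta^{-D}$, which follows from Lemma 3(1) and $m\le D$.

Thus $f_\pm\ge0$ on the strip when $c_1$ is small. The same estimates bound it above by (2), since $\theta^{-D}\le\theta^{-|k|/5}$ for $|k|\le5D$. Let $\mathcal N_\pm$ be the restriction of $f_\pm$ to the strip, which has mass at most $Cq\le1$, with the remaining probability at the origin. All measures used are symmetric.

*The error.* The measure $f_\pm$ is a sum of convolutions of $H$ or $\nu$ with measures of norm at most $C4^m$ supported in $|x|\le1/T\le\tau^2T/2$. By Lemma 3(2),
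$$
\|\gamma(\mathcal N_\pm-\mu_\mp^mQ)\|\le4^m\|\gamma H-\gamma\|+2\big\|f_\pm1\{|x|>\tau^2T\}\big\|\le C4^mTe^{-c\tau^2T^2}.
$$
Convolving with $\mu_\pm^m$ and subtracting gives (3). ∎

## SI.2 Zeros and decay

The first lemma is a standard minimum modulus estimate; compare [11].

**Lemma 5 (Factorization).** *Let $f$ be entire, with $f(0)=1$ and $|f|\le e^S$ on $|\zeta|\le4r$. Let $\zeta_1,\dots,\zeta_k$ be its zeros in $|\zeta|\le2r$, with multiplicity.*

1. *We have $k\le S/\log2$.*
2. *On $|\zeta|\le2r$ we can write $f=e^\psi\prod_j(1-\zeta/\zeta_j)$, where $\psi=\sum_{i\ge1}\psi_i\zeta^i$ and $|\psi_i|\le2S(2r)^{-i}$. In particular, $|\psi|\le2S$ on $|\zeta|\le r$.*
3. *The radii $b\in[r/2,r]$ with $\min_{|\zeta|=b}|f|\ge e^{-11S}$ form a set of measure at least $r/4$.*

*Proof.* Part 1 follows from Jensen's formula.

On $|\zeta|=4r$ each factor $1-\zeta/\zeta_j$ has modulus at least $1$. So $f/\prod_j(1-\zeta/\zeta_j)$ is bounded by $e^S$ on the whole disc, and $\operatorname{Re}\psi\le S$. Carathéodory's coefficient inequality gives part 2.

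For $|\zeta|=b\le r$,
$$
\log|f(\zeta)|\ge-2S-\sum_j\log\frac{2r}{|b-|\zeta_j||}.
$$
Each summand is nonnegative and has average at most $1+\log8$ over $b\in[r/2,r]$. By Markov's inequality, the sum is at most $2k(1+\log8)\le9S$ on at least half of that interval. ∎

**Lemma 6 (Few zeros imply Gaussian decay).** *Let $f$ be the characteristic function of a $K$-sub-Gaussian variable with variance $s^2\ge1$. Suppose its zeros in $|\zeta|\le8KR$ satisfy $\sum_j|\zeta_j|^{-2}\le1/8$. Then*
$$
|f(\zeta)|\le e^{-\zeta^2/4}\qquad(0\le\zeta\le R). \tag{6}
$$
*The hypothesis always holds for $R=R_0:=1/(16K^2)$.*

*Proof.* We have $|f(\zeta)|\le e^{K^2(\operatorname{Im}\zeta)^2/2}$. Apply Lemma 5 with $r=4KR$ and $S=8K^2r^2$. Comparing coefficients gives $\psi_2=-s^2/2+\frac12\sum_j\zeta_j^{-2}$. For $0\le\zeta\le R$, the identity $|f(\zeta)|=|f(-\zeta)|$ yields
$$
\begin{aligned}
\log|f(\zeta)|&=\tfrac12\sum_j\log|1-\zeta^2/\zeta_j^2|+\operatorname{Re}\sum_{i\text{ even}}\psi_i\zeta^i\\
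&\le\Big(\frac1{16}-\frac12+\frac1{16}\Big)\zeta^2+\frac{2K^2\zeta^4}{r^2}\ \le\ -\frac{\zeta^2}4.
\end{aligned}
$$
For $R=R_0$ we have $S=1/2<\log2$, so there are no zeros. ∎

## SI.3 Proof of main theorems

### Proof of Theorem 1

The classes increase with $\sigma$, so we may assume $\sigma<\infty$.

**Step 1: the scales.** For large absolute constants $M$ and $M'$, set
$$
J=\Big\lceil\frac M{\sigma^2}\Big\rceil,\qquad q=\frac\pi{MJ},\qquad m_j=4^{j-1}\Big\lceil\frac{M\log(1/q)}{J\sigma^2}\Big\rceil,\qquad r_j=\sqrt{\frac{Jm_j}3}
$$
for $1\le j\le J$, and
$$
\tau^2=\min\Big\{1,\frac{\sigma^2}{4J}\Big\},\qquad T=\frac{M'}\tau\sqrt{m_J+\log\frac{nJ}\tau},\qquad\delta=\frac{c_1q\,r_J}{m_JT}\le\frac14.
$$
With independent copies $\xi_{ji}$ of $\xi$, let
$$
B=\sum_{j=1}^J\frac1{r_j}\sum_{i=1}^{m_j}\xi_{ji}.
$$
Then $B$ has variance $1$ and is $1$-sub-Gaussian.

Since $r_j/m_j$ decreases in $j$, Lemma 4 applies with $m=m_j$ and $a=\delta/r_j$. The corresponding values $D_j$ satisfy
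$$
D_j\le\kappa r_j^2,\qquad\text{where }\kappa=12C_1\sigma^2/M. \tag{7}
$$
Draw $(N_{j1}^\pm,N_{j2}^\pm)$ independently from the resulting measures, and put
$$
N^\pm=(N_1^\pm,N_2^\pm)=\sum_j\big(N_{j1}^\pm,\ N_{j2}^\pm/r_j\big).
$$
Let $g'\sim N(0,1/2)$, with $g'$, $B$ and $N^\pm$ independent. Changing the sign one scale at a time and using (3), the laws of
$$
(g'\pm\delta B+N_1^\pm,\ B+N_2^\pm) \tag{8}
$$
differ in norm by at most $CJ4^{m_J}Te^{-c\tau^2T^2}$. This is at most $1/(2n)$ for large $M'$.

**Step 2: the corruptions are admissible.** We drop the sign. By (2), $\mathbb P(N\ne0)\le CJq\le\pi$. So $N$ has the law of $uW$ for a symmetric $W$ independent of $u$. We claim that each coordinate of $W$ is $(\sigma/2)$-sub-Gaussian, that is,
$$
\mathbb Ee^{tN_i}\le1-\pi+\pi e^{\sigma^2t^2/8}\qquad(i=1,2). \tag{9}
$$

For $i=1$, symmetry, (2) and Lemma 3(3) give $\mathbb Ee^{tN_{j1}}\le1-\pi+\pi e^{\tau^2t^2/2}$. By Jensen's inequality, the $J$th power of the right side is at most $1-\pi+\pi e^{J\tau^2t^2/2}$. This proves (9).

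For $i=2$, let $c_2=(\log\theta)/10$ and split the scales into two groups.

- If $|t|\le c_2r_j$, symmetry, (2) and (7) give $\mathbb Ee^{tN_{j2}/r_j}\le1+Cqt^2/r_j^2\le1+Cq\kappa t^2$. The product over these $j$ is at most $e^{\pi\kappa t^2}$.
- For the other $j$, use $|N_{j2}|/r_j\le5\kappa r_j$. Because the $r_j$ double, the product over these $j$ is at most $e^{10\kappa t^2/c_2}$.

If $|t|\le c_2r_1$, the second group is empty, and $e^{\pi\kappa t^2}\le1-\pi+\pi e^{\kappa t^2}$. If $|t|>c_2r_1$, then $\ell\le D_1\le\kappa t^2/c_2^2$, so $\mathbb Ee^{tN_2}\le\pi e^{C\kappa t^2}$. In both cases (9) follows for large $M$.

**Step 3: two models.** Let $g_1,g_3,\dots,g_p$ be standard normal and $\epsilon\sim N(0,\sigma_\epsilon^2)$, independent of each other and of $B,N^\pm$. Define
$$
\mathbf x^\pm=\sqrt2\,(g_1\pm\sigma_\epsilon\delta B,\ B,\ g_3,\dots,g_p),\qquad\beta^\pm=\tfrac1{\sqrt2}(1,\mp\sigma_\epsilon\delta,0,\dots,0),
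$$
$$
\mathbf w^\pm=\sqrt2\,(\sigma_\epsilon W_1^\pm,\ W_2^\pm,\ 0,\dots,0).
$$
The shear has singular values in $[3/4,5/4]$. Hence $\mathbf x^\pm$ is $2$-sub-Gaussian with covariance at least $I$. By (9) and the Cauchy–Schwarz inequality, $\mathbf w^\pm$ is $\sigma$-sub-Gaussian. Both models therefore lie in $\mathcal M$.

In both models $y=g_1+\epsilon$, and $\operatorname{Var}(g_1\mid y)\ge\sigma_\epsilon^2/2$. So we may write $g_1=g''+\sigma_\epsilon g'$, with $g'\sim N(0,1/2)$ independent of $(g'',y)$. An observation is then the same function, in both models, of the pair (8) and the independent vector $(g'',y,g_3,\dots,g_p)$.

The two laws of the sample are thus within total variation distance $1/4$. Since $\|\beta^+-\beta^-\|=\sqrt2\,\sigma_\epsilon\delta$, Le Cam's two-point bound gives $\mathcal R\ge\sigma_\epsilon\delta/4$.

**Step 4: the size of $\delta$.** We have $\delta=c_1q\sqrt{J/(3m_J)}/T$ and $\log2\le\ell\le\log n$.

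If $\sigma^2\ge M$, then $J=\tau=1$, $m_1\le1+C\ell/\sigma^2$ and $T\le C\sqrt{\log n}$. Hence
$$
\delta\ge c\,\pi\min\{1,\sigma/\sqrt\ell\}/\sqrt{\log n}.
$$

If $\sigma^2<M$, then $J\le2M/\sigma^2$, $1/\tau\le J$, $m_J\le C^J\ell$ and $T\le C^J\sqrt{\log n}$. Hence
$$
\delta\ge\pi e^{-C/\sigma^2}/\sqrt{\ell\log n}.
$$

In both cases $\delta\ge c\,\pi\Psi(c\sigma)/\sqrt{\log n}$ for a small absolute $c$. ∎

### Proof of Theorem 2

Let $L=\log(1/\eta)=\frac16\log(n/p)$. Define a radius $R$ as follows.

- In part (b), $R=\sqrt L$.
- In part (a) with $\sigma\ge1$, $R=\max\{R_0,\ c_3\sqrt\ell/\sigma\}$, where $c_3\le R_0$ is small in terms of $K$.
- In part (a) with $\sigma<1$, $R=\rho/(16K)$, where $\rho=r_0\exp\big(\frac1{256\sigma^2}-1\big)$ and $r_0=\sqrt\ell/\sigma$.

In part (a) we have $1/R\le C\Psi(16\sigma)$. So it suffices in all cases to bound the expected error by $C\sigma_\epsilon\pi/(R\sqrt L)$.

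We choose $c_3$ first, then $\pi_0$, and then the constant in the sample size conditions. Those conditions make $L/\log(1/(\pi\sigma_\epsilon))$ as large as we wish. In particular, $L$ is large and $\pi\sigma_\epsilon\ge\eta^{1/10}$.

In the third case, $\rho\ge1$ and $\rho^2\log(\rho/\pi)\le Ce^{1/\sigma^2}\ell^2$, so $L/(\rho^2\log(\rho/\pi))$ is also as large as we wish. In all cases $R_0\le R\le\sqrt L$.

**Step 1: two close models.** Write $\chi(a)=\int\chi'(b)1\{a>b\}\,db$ and note that $\int|\chi'|\le3/\eta$. For the true model $P$, Lemma 7 gives $\mathbb E\|F_n-F_P\|_\infty\le C\eta^2$. Hence, outside an event of probability $C\eta$,
$$
\|F_{\tilde P}-F_P\|_\infty\le3\eta. \tag{10}
$$
The error is at most $2$, so the exceptional event contributes at most $C\eta\le C\sigma_\epsilon\pi/L$.

Assume (10), and mark the objects of $\tilde P$ with a tilde. Write $\tilde\beta-\beta=\delta v$ with $\|v\|=1$ and $\delta\ge0$. Put $M=640$ and $h_0=M\pi/R$. It remains to derive a contradiction from
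$$
\delta\ge M\sigma_\epsilon h_0/\sqrt L. \tag{11}
$$
For small $\pi_0$ we have $K^2h_0^2\le\pi$ and $h_0\le R_0$.

**Step 2: the shift relation.** Let $G(s)=\mathbb E\chi(s^\top u\mathbf w)$. Since $|\chi(a+b)-e^{ia}\chi(b)|\le\eta|a|$, independence gives
$$
|F_P(s,t)-\phi_{\mathbf x}(s+t\beta)\phi_\epsilon(t)G(s)|\le C\eta\|(s,t)\|. \tag{12}
$$
If $\sigma\le\sqrt\ell$, then $|G(s)-\phi_{u\mathbf w}(s)|\le\eta\pi\sigma\|s\|\le\eta\|s\|$. In that case we redefine $G=\phi_{u\mathbf w}$, and (12) still holds. Under either definition, $|G|\le1$ and $|G-1|\le2\pi$ on $\mathbb R^p$.

By (11), $t_0=h_0/\delta$ is at most $\sqrt L/(M\sigma_\epsilon)$. Apply Lemma 5(3) to $\phi_\epsilon$ with $r=t_0$ and $S=8L/M^2$. It gives a set of $h\in[h_0/2,h_0]$, of measure at least $h_0/4$, on which $|\phi_\epsilon(h/\delta)|\ge\eta^{1/4}$. Call these $h$ *good*.

For good $h$ and for $h=0$, put $t=h/\delta$ and
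$$
f(\zeta)=\phi_{\mathbf x}(\zeta v),\qquad A_h(\zeta)=G(\zeta v-t\beta),\qquad\lambda_h=\tilde\phi_\epsilon(t)/\phi_\epsilon(t),
$$
$$
\tilde f(\zeta)=\tilde\phi_{\mathbf x}(\zeta v),\qquad\tilde A_h(\zeta)=\tilde G(\zeta v-t\beta).
$$
For real $|\zeta|\le L$, the point $(\zeta v-t\beta,t)$ has norm at most $\eta^{-1/8}$. Apply (10) and (12) there, for both models, and divide by $\phi_\epsilon(t)$. This gives
$$
|E_h(\zeta)|\le\sqrt\eta,\qquad\text{where }E_h(\zeta)=f(\zeta)A_h(\zeta)-\lambda_h\tilde f(\zeta+h)\tilde A_h(\zeta). \tag{13}
$$
We have $|\tilde f(h)|\ge1-K^2h^2/2\ge1-\pi$. Taking $\zeta=0$ in (13) therefore shows that $1-3\pi\le|\lambda_h|\le1+5\pi$.

**Step 3: Gaussian decay gives a contradiction.** Suppose (6) holds, and fix a good $h$. Combining the bounds on $E_h(\zeta)$ and $E_0(\zeta+h)$ gives
$$
|f(\zeta)|\le e^{10\pi}|f(\zeta+h)|+3\sqrt\eta\qquad(0\le\zeta\le R-h).
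$$
Iterate this $j=\lfloor R/h\rfloor$ times from $\zeta=0$. We have $jh\in[R/2,R]$ and $10\pi j\le20R^2/M=R^2/32$. Therefore
$$
1\le e^{R^2/32}\big(e^{-R^2/16}+3j\sqrt\eta\big)\le e^{-R_0^2/32}+e^{L/32}L\sqrt\eta/\pi,
$$
which is false for large $L$.

Inequality (6) holds when $\mathbf x$ is Gaussian, which proves part (b). By Lemma 6 it also holds when $R=R_0$. In the remaining cases $\sigma\le\sqrt\ell$, and it suffices to verify the hypothesis of Lemma 6.

**Step 4: complex frequencies.** We continue (13) analytically, a device also used for unknown noise laws in [9]. The functions $A_h$ are now entire, and
$$
|A_h(\zeta)|\le e^{\sigma^2|\zeta|^2/2},\qquad|A_h(\zeta)-1|\le2\pi e^{\sigma^2|\zeta|^2/2}. \tag{14}
$$
The same holds for $\tilde A_h$. Thus $|E_h(\zeta)|\le3e^{(K^2+\sigma^2)|\zeta|^2/2}$.

Let $\omega$ be the constant of Lemma 8, and put $\rho_*=\sqrt{\omega L/8}/(K+\sigma)$. That lemma and (13) give
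$$
|E_h(\zeta)|\le3\eta^{\omega/4}\qquad(\zeta\in\mathbb C,\ |\zeta|\le\rho_*). \tag{15}
$$
The sample size conditions ensure that $\rho_*\ge32KR$.

**Step 5: the case $\sigma\ge1$.** Here $R=c_3\sqrt\ell/\sigma$. We show that $f$ has no zeros in $|\zeta|\le8KR$. Let $r=16KR$ and fix a good $h$. For small $c_3$ the following hold.

- By Lemma 5(3), $|f|\ge\pi^{1/10}$ on a circle about $0$ with radius in $[r/2,r]$.
- On $|\zeta|\le2r$, the Cauchy–Schwarz inequality gives $|f''|\le Ce^{4K^2r^2}\le C\pi^{-1/10}$.
- On $|\zeta|\le2r$, each of $A_h,\tilde A_h,A_0,\tilde A_0$ is within $1/2$ of $1$, by (14).

Eliminate $\tilde f$ between $E_h(\zeta)$ and $E_0(\zeta+h)$. On $|\zeta|\le r$ this gives
$$
f(\zeta+h)=\Phi(\zeta)f(\zeta)+O(\eta^{\omega/4}),\qquad\Phi(\zeta)=\frac{A_h(\zeta)\tilde A_0(\zeta+h)}{\lambda_h\tilde A_h(\zeta)A_0(\zeta+h)},
$$
and $\Phi$ is analytic there. By Taylor's formula, on the chosen circle,
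$$
\frac{f'}f=\frac{\Phi-1}h+O\big(h\pi^{-1/5}+\eta^{\omega/4}\pi^{-1/10}/h\big).
$$
The first term on the right integrates to zero. We have $rh\le C\pi$ and $r/h\le C\ell/\pi$. By the argument principle, the number of zeros inside the circle is at most
$$
C\big(\pi^{4/5}+\ell\,\pi^{-11/10}\eta^{\omega/4}\big)<1.
$$

**Step 6: the case $\sigma<1$.** We first count the zeros $b$ of $\tilde A_h$, for any good $h$. By (14) there are none with $|b|\le r_0$. For $r\ge r_0$, Lemma 5(1) applied to $\tilde A_h/\tilde A_h(0)$ shows that at most $1+2\sigma^2r^2/\log2\le4\sigma^2r^2$ of them have $|b|\le r$. If $\rho\ge r_0$, integration by parts gives
$$
\sum_{|b|\le\rho}|b|^{-2}\le4\sigma^2\big(1+2\log(\rho/r_0)\big)\le\frac1{32}. \tag{16}
$$
If $\rho<r_0$, the sum is empty and the final bound holds as well.

Let $\mathcal Z$ be the multiset of zeros of $f$ in $|\zeta|\le8KR=\rho/2$. We may assume it is nonempty. We will match its elements to nearby zeros of $\tilde A_h$.

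By Lemma 5(1), each of $f$, $\tilde f$ and $fA_h$ has at most $k=\lceil C\rho^2\rceil$ zeros in $|\zeta|\le2\rho$. Put $d=h_0/(10k^2)$ and make two choices.

- Choose a good $h$ at distance more than $d$ from every difference $\tilde\zeta-\zeta$, where $\zeta\in\mathcal Z$ and $\tilde\zeta$ is a zero of $\tilde f$ in that disc. This excludes measure at most $h_0/5<h_0/4$. Then $\tilde f(\cdot+h)$ has no zero within $d$ of $\mathcal Z$.
- Choose $d'\in[d/2,d]$ at distance at least $d/(10k)$ from $\operatorname{dist}(a,\mathcal Z)$, for every zero $a$ of $fA_h$ in that disc. This excludes measure at most $d/5<d/2$.

Let $\Omega=\{\zeta:\operatorname{dist}(\zeta,\mathcal Z)<d'\}$. Its closure lies in $|\zeta|\le\rho$, and every boundary point is at distance at least $d/(10k)$ from each such $a$. Apply Lemma 5(2) to $fA_h/A_h(0)$ with $r=\rho$. On $\partial\Omega$ it gives
$$
|fA_h|\ge e^{-C\rho^2}\Big(\frac d{20k\rho}\Big)^k\ge e^{-C\rho^2\log(\rho/\pi)}>3\eta^{\omega/4}.
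$$

By (15) and Rouché's theorem, $fA_h$ and $\tilde f(\cdot+h)\tilde A_h$ have equally many zeros in each component of $\Omega$. Since $\tilde f(\cdot+h)$ has none there, $\tilde A_h$ has at least as many as $f$. So we can match $\mathcal Z$ injectively, counting multiplicity, to zeros of $\tilde A_h$ in the same components.

Each component has diameter at most $2kd\le h_0\le1/(2K)$. Each $\zeta\in\mathcal Z$ has $|\zeta|\ge1/(2K)$, by the last line of the proof of Lemma 6. Its partner $b$ therefore satisfies $|b|\le2|\zeta|\le\rho$. By (16),
$$
\sum_{\zeta\in\mathcal Z}|\zeta|^{-2}\le4\sum_{|b|\le\rho}|b|^{-2}\le\frac18.
$$
This is the hypothesis of Lemma 6, and the proof is complete. ∎

## SI.4 Supporting inequalities

We used two standard results.

**Lemma 7 (Vapnik–Chervonenkis bound; see [4, Chapters 3 and 4]).** *Let $P$ be any law on $\mathbb R^{p+1}$, and let $P_n$ be the empirical law of $n$ independent draws. Then $\mathbb E\sup_H|P_n(H)-P(H)|\le C\sqrt{p/n}$, where $H$ ranges over halfspaces and $C$ is absolute.*

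**Lemma 8 (Two-constants theorem; see [15, §4.3]).** *There is an absolute constant $\omega\in(0,1)$ with the following property. Let $E$ be entire and let $a\le1\le b$. If $|E|\le a$ on $[-r,r]$ and $|E|\le b$ on $|\zeta|\le2r$, then $|E|\le a^\omega b$ on $|\zeta|\le r$.*

Here $\omega$ is the minimum, over the closed unit disc, of the harmonic measure of $[-1,1]$ in the disc of radius $2$ slit along that segment.
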